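\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\FIN}{\hfill$\bullet$\medskip}
\newcommand{\W}{\mathcal W_2}
\newcommand{\eW}{\varepsilon_{\mathcal W_2}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{Prop}{Proposition}[section]
\newtheorem{Theo}[Prop]{Theorem}
\newtheorem{Nota}[Prop]{Remark}

\begin{document}

\title{An elementary proof of the central limit theorem for the Wasserstein
index of almost stochastic order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Del Barrio, Cuesta-Albertos and Matr\'an measured the failure of the
stochastic order $F\leq_{st}G$ by an index $\eW(F,G)$, and based a test of
almost stochastic dominance on the asymptotic normality of its sample version.
We give a short proof of their limit theorem. Once the transportation cost is
written as a double integral of distribution functions, both samples are
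linearized at once by the Cauchy--Schwarz inequality and dominated
convergence. The limiting variance in the original statement is incorrect, and
we obtain the right one. With one more estimate, the proof also covers
unbounded supports, including the normal model.
\end{abstract}

\section{Introduction}

Let $\mathcal F_2$ be the set of distribution functions (d.f.'s) on the line
with finite second moment. The quantile function of $F$ is determined by
\begin{equation}\label{galois}
F^{-1}(t)\leq x \iff t\leq F(x),\qquad 0<t<1,\ x\in\mathbb R,
\end{equation}
and the stochastic order $F\leq_{st}G$ amounts to $F^{-1}\leq G^{-1}$. Write
$x_+=\max(x,0)$, $x_-=(-x)_+$ and, for $F,G\in\mathcal F_2$,
$$S(F,G)=\int_0^1\big(F^{-1}(t)-G^{-1}(t)\big)_+^2\,dt.$$
The squared $L_2$-Wasserstein distance is $\W^2(F,G)=S(F,G)+S(G,F)$, and its
first summand vanishes exactly when $F\leq_{st}G$. Del Barrio,
Cuesta-Albertos and Matr\'an \cite{BCM} proposed the index
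$$\eW(F,G)=\frac{S(F,G)}{\W^2(F,G)},$$
which we set equal to $0$ if $F=G$. Their main result, Theorem 2.4 in
\cite{BCM}, says that the two-sample plug-in estimator of the index is
strongly consistent, and that it is asymptotically normal if $F$ and $G$ have
bounded convex supports. No densities are assumed, and atoms are allowed.

The difficulty lies in linearizing the empirical cost. In \cite{BCM} this is
done first for one sample from a finitely supported law, through summation by
parts, and then for a general law by approximation. The error is controlled
with the modulus of continuity of $G^{-1}$ and the
Dvoretzky--Kiefer--Wolfowitz inequality. The second sample needs a further
comparison and an argument for asymptotic independence.

Later limit theorems for transportation costs offer three other routes.
Berthet, Fort and Klein \cite{BFK} use quantile processes, under smoothness
assumptions. Del Barrio, Gordaliza and Loubes \cite{BGL} use the Efron--Stein
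inequality, which centers the cost at its mean and leaves the bias to be
treated separately. Hundrieser, Klatt, Staudt and Munk \cite{HKSM} center at
the population cost in great generality. They combine Kantorovich duality,
Donsker classes and the functional delta method, and normality then follows
from uniqueness of the potentials. See \cite{survey} for a review.

Our proof uses none of these tools. Its closest relative is the usual
treatment of the $L_1$ cost $\int|F-G|$, which works pointwise with the
empirical d.f.'s and gives a normal limit when the contact set $\{F=G\}$ is
negligible. For this we refer to \cite{BGM}, to Section 2 of \cite{survey}
and, in connection with almost stochastic dominance, to \cite{BCMC}. We carry
that idea to the quadratic cost by means of a classical formula, which
expresses $S(F,G)$ as an integral of $(G(y)-F(x))_+$ over a half-plane. The
contact set now lies in the plane, and convexity of the supports confines its
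relevant part to a curve. Moreover, the linearization error is nonnegative, so
only its mean has to be bounded, and the variance of a binomial proportion is
enough for that. (The corresponding fact that the bias is nonnegative is
derived from duality in \cite{BGL}.)

In Section 2 we prove the integral formula, state the theorem and explain why
its variance differs from the one printed in \cite{BCM}. The Appendix contains
the proof of the theorem, followed by that of an extension to unbounded
supports.

\section{Main results}

We start with the one-sided form of a known representation of $\W^2$ (see
Section 2 of \cite{BL}, and \cite{CSS} for general formulas of this kind).

\begin{Prop}\label{formula}
If $F,G\in\mathcal F_2$, then
$$S(F,G)=2\iint_{y<x}\big(G(y)-F(x)\big)_+\,dx\,dy.$$
\end{Prop}

\noindent\textbf{Proof.} The triangle
$\{(x,y):G^{-1}(t)\leq y<x<F^{-1}(t)\}$ has area
$\frac12(F^{-1}(t)-G^{-1}(t))_+^2$. By (\ref{galois}), a point with $y<x$
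belongs to it if and only if $F(x)<t\leq G(y)$. Integrate in $t$ and use
Fubini's theorem. \FIN

For d.f.'s with bounded supports we extend $F^{-1}$ and $G^{-1}$ to $[0,1]$
by their one-sided limits, and define
\begin{equation}\label{potentials}
u_\pm(x)=\int_0^x2\big(s-G^{-1}(F(s))\big)_\pm ds,\quad
w_\pm(y)=\int_0^y2\big(s-F^{-1}(G(s))\big)_\pm ds.
\end{equation}
Exchanging $F$ and $G$ exchanges $u_\pm$ and $w_\pm$. Throughout, $X$ and $Y$
have d.f.'s $F$ and $G$, and $F_n$, $G_m$ are the empirical d.f.'s of two
independent i.i.d.\ samples $X_1,\dots,X_n$ from $F$ and $Y_1,\dots,Y_m$ from
$G$.

\begin{Theo}\label{main}
Let $F,G\in\mathcal F_2$ be distinct, put $\varepsilon=\eW(F,G)$, and let
$n,m\to\infty$ with $\frac n{n+m}\to\lambda\in(0,1)$. Then
$\eW(F_n,G_m)\to\varepsilon$ a.s. If the supports of $F$ and $G$ are bounded
and convex, then also
\begin{equation}\label{clt}
\sqrt{\frac{nm}{n+m}}\,\big(\eW(F_n,G_m)-\varepsilon\big)\to_w
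N\big(0,\sigma_\lambda^2(F,G)\big),
\end{equation}
where
\begin{equation}\label{variance}
\sigma_\lambda^2(F,G)=
\frac{(1-\lambda)\Var\varphi(X)+\lambda\Var\psi(Y)}{\W^4(F,G)},
\end{equation}
$\varphi=(1-\varepsilon)u_++\varepsilon u_-$ and
$\psi=\varepsilon w_++(1-\varepsilon)w_-$.
\end{Theo}

\begin{Nota}{\em
This is Theorem 2.4 of \cite{BCM}, with the same hypotheses, except that the
variance is printed there as
$$\W^{-8}(F,G)\big[(1-\lambda)\Var u_-(X)+\lambda\Var u_+(Y)\big].$$
That expression cannot be right. Let $F$ and $G$ be uniform on $(0,1)$ and
$(1,2)$. Almost surely every $X_i$ is smaller than every $Y_j$, so the
left-hand side of (\ref{clt}) is zero. But $\W(F,G)=1$ and $u_-(x)=2x$ on
$[0,1]$, so the printed variance is at least $(1-\lambda)/3$, whereas
(\ref{variance}) gives $0$. The discrepancy has two sources. Two weights are
lost when a difference of quotients is expanded in the proof of Corollary 3.2
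of \cite{BCM}, and the second sample should enter through $w_\pm$ rather than
$u_\pm$. The test proposed in \cite{BCM} is formulated in terms of an
estimator of the limiting standard deviation, and does not otherwise use the
closed formula.}
\end{Nota}

The simulations in \cite{BCM} concern normal laws, which (\ref{clt}) does not
cover as stated. The following complement includes them. It is not used in the
proof of Theorem \ref{main}.

\begin{Prop}\label{unbounded}
In Theorem \ref{main}, boundedness of the convex supports can be replaced by
$E|X|^p+E|Y|^p<\infty$ for some $p>4$, provided that the integrals defining
$u_\pm$ and $w_\pm$ start at $F^{-1}(\frac12)$ and $G^{-1}(\frac12)$,
respectively.
\end{Prop}

\section{Appendix}

We write $N=\frac{nm}{n+m}$, so that $\frac1N=\frac1n+\frac1m$. The limit law
rests on the following expansion.

\begin{Theo}\label{linear}
If $F$ and $G$ have bounded convex supports, then a.s.
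$$S(F_n,G_m)-S(F,G)=\int u_+\,d(F_n-F)-\int w_-\,d(G_m-G)+R_{n,m},$$
where $R_{n,m}\geq0$ and $\sqrt N\,ER_{n,m}\to0$ as $n,m\to\infty$.
\end{Theo}

\noindent\textbf{Proof.} Convexity is used only through the fact that
\begin{equation}\label{once}
G \mbox{ takes each value in } (0,1) \mbox{ at most once.}
\end{equation}
Indeed, $0<G(y_1)=G(y_2)<1$ with $y_1<y_2$ would make $(y_1,y_2)$ a gap in the
support with mass on both sides.

Let $[-M,M]$ contain both supports, and set
$$D=G(y)-F(x),\quad \hat D=G_m(y)-F_n(x),\quad
T=\{(x,y):-M\leq y<x\leq M\}.$$
Both $D_+$ and $\hat D_+$ vanish if $y<-M$ or $x>M$. Hence Proposition
\ref{formula} gives
\begin{equation}\label{split}
S(F_n,G_m)-S(F,G)=2\iint_T(\hat D-D)\ind_{\{D>0\}}+2\iint_T r,
\end{equation}
where $r=\hat D_+-\hat D\ind_{\{D>0\}}\geq0$. We take $R_{n,m}=2\iint_Tr$.

\smallskip
\emph{The remainder.} At each point $(x,y)$ we have $E\hat D=D$ and
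$\Var\hat D\leq V/N$, where $V=F(x)(1-F(x))+G(y)(1-G(y))$. Since
$2z_+=|z|+z$, we get $2Er=2E\hat D_+-2D_+=E|\hat D|-|D|$. Thus, by the
Cauchy--Schwarz inequality,
\begin{equation}\label{key}
2\sqrt N\,Er\leq\sqrt{ND^2+V}-\sqrt{ND^2}.
\end{equation}
The right-hand side is at most $\sqrt V\leq1$. It tends to $0$ unless
$D=0<V$, that is, unless $F(x)=G(y)\in(0,1)$. By (\ref{once}) this happens for
at most one $y$ for each $x$, hence on a set of zero area. Dominated
convergence on $T$ yields $\sqrt N\,ER_{n,m}\to0$.

\smallskip
\emph{The linear term.} With $A=\{(x,y):y<x,\ F(x)<G(y)\}\subset T$, the first
term on the right of (\ref{split}) is
$$2\iint_A(F-F_n)(x)\,dx\,dy-2\iint_A(G-G_m)(y)\,dx\,dy.$$
Almost surely $F_n=F$ wherever $F\in\{0,1\}$, and likewise for $G_m$, so such
points do not contribute. If $0<F(x)<1$, then by (\ref{galois}) and
(\ref{once}) the section of $A$ at $x$ is $\{y:G^{-1}(F(x))\leq y<x\}$ up to
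one point. If $0<G(y)<1$, then by (\ref{galois}) the section at $y$ is
$\{x:y<x<F^{-1}(G(y))\}$. Their lengths are $\frac12u_+'(x)$ and
$\frac12w_-'(y)$, where primes denote the integrands in (\ref{potentials}).
The term therefore equals
\begin{equation}\label{parts}
\int u_+'\,(F-F_n)\,dx-\int w_-'\,(G-G_m)\,dy,
\end{equation}
and integration by parts completes the proof. \FIN

\noindent\textbf{Proof of Theorem \ref{main}.} Consistency follows from the
standard argument, as in \cite{BCM}. By the strong law, a.s.\ $F_n\to_wF$ and
$\int x^2dF_n\to\int x^2dF$. Then $F_n^{-1}\to F^{-1}$ a.e., with convergence
of the $L_2(0,1)$ norms, and so $F_n^{-1}\to F^{-1}$ in $L_2(0,1)$. The same
holds for $G_m^{-1}$. Consequently $S(F_n,G_m)\to S(F,G)$ and
$\W^2(F_n,G_m)\to\W^2(F,G)>0$ a.s., which proves the first claim.

For the second, note that $(1-\varepsilon)S(F,G)-\varepsilon S(G,F)=0$.
Applying Theorem \ref{linear} to $(F,G)$ and to $(G,F)$, and Markov's
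inequality to the remainders, we find
\begin{align*}
\W^2(F_n,G_m)\big(\eW(F_n,G_m)-\varepsilon\big)
&=(1-\varepsilon)S(F_n,G_m)-\varepsilon S(G_m,F_n)\\
&\hspace{-22mm}=\int\varphi\,d(F_n-F)-\int\psi\,d(G_m-G)+o_P(N^{-1/2}).
\end{align*}
The two integrals are independent centered averages of bounded i.i.d.\
variables, and $N/n\to1-\lambda$, $N/m\to\lambda$. The classical central limit
theorem and Slutsky's lemma give (\ref{clt}) and (\ref{variance}). \FIN

\noindent\textbf{Proof of Proposition \ref{unbounded}.} We repeat the two
proofs above with $T=\{y<x\}$. Boundedness was used to dominate the remainder
and to ensure integrability of the linear term, so we check these two points.

\smallskip
\emph{Domination.} Fix $(x,y)$, write $a,b,\hat a,\hat b$ for
$F(x),G(y),F_n(x),G_m(y)$, and let $\rho=\min(a,1-a,b,1-b)$. We claim that
$\sqrt N\,Er\leq\sqrt\rho$. The quantity $2Er=E|\hat a-\hat b|-|a-b|$ is
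unchanged if we exchange the samples, or replace all four proportions by their
complements. We may therefore assume $\rho=a\leq b$, and then
$Er=E(\hat a-\hat b)_+$. This is zero if $a=0$. Otherwise
$\hat a-\hat b\leq\hat a-\frac ab\hat b$, and the latter variable is centered,
so
$$Er\leq\Big(\Var\big(\hat a-\tfrac ab\hat b\big)\Big)^{1/2}
\leq\Big(\frac an+\frac{a^2}{bm}\Big)^{1/2}\leq\sqrt{\frac aN}.$$
This proves the claim. By Markov's inequality
$\sqrt\rho\leq C(1+\max(|x|,|y|))^{-p/2}$ for some constant $C$, and this is
integrable on the plane because $p>4$.

\smallskip
\emph{Integrability.} Put $x_0=F^{-1}(\frac12)$ and
$$K(t)=|F^{-1}(t)|+|G^{-1}(t)|+|x_0|+|G^{-1}(\tfrac12)|,$$
so that $K\in L_4(0,1)$. If $s$ lies strictly between $x_0$ and $F^{-1}(t)$,
then $F(s)$ lies between $\frac12$ and $t$. Hence
$|u_\pm(F^{-1}(t))|\leq2K^2(t)$ and $Eu_\pm^2(X)<\infty$ (this is the argument
of Lemma 2.1 in \cite{BGL}). Furthermore, a.s.
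$$u_\pm(X)=\int_{\{0<F<1\}}u_\pm'(x)
\big(\ind_{\{x_0\leq x\}}-\ind_{\{X\leq x\}}\big)\,dx,$$
with an integrand that does not change sign. Average this identity over the
sample and subtract its expectation. By Fubini's theorem,
$$\int u_\pm\,d(F_n-F)=\int_{\{0<F<1\}}u_\pm'\,(F-F_n)\,dx,$$
and the last integral converges absolutely. The same holds for $w_\pm$. This
justifies (\ref{split}), (\ref{parts}) and the integration by parts. Finally,
$\varphi(X)$ and $\psi(Y)$ have finite variances, so the classical central
limit theorem applies as before. \FIN

\begin{thebibliography}{9}

\bibitem{BCMC} A. Ba\'{\i}llo, J. C\'arcamo and C. Mora-Corral (2024).
Tests for almost stochastic dominance. arXiv:2403.15258.

\bibitem{BCM} E. del Barrio, J.A. Cuesta-Albertos and C. Matr\'an (2017).
An optimal transportation approach for assessing almost stochastic order.
arXiv:1705.01788. Numbering and formulas refer to the version of May 2017.

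\bibitem{BGM} E. del Barrio, E. Gin\'e and C. Matr\'an (1999).
Central limit theorems for the Wasserstein distance between the empirical and
the true distributions. \emph{Ann. Probab.} 27, 1009--1071.

\bibitem{survey} E. del Barrio, A. Gonz\'alez-Sanz, J.-M. Loubes and
D. Rodr\'{\i}guez-V\'{\i}tores (2025).
Distributional limit theory for optimal transport. arXiv:2505.19104.

\bibitem{BGL} E. del Barrio, P. Gordaliza and J.-M. Loubes (2018).
A central limit theorem for $L_p$ transportation cost with applications to
fairness assessment in machine learning. arXiv:1807.06796.

\bibitem{BFK} P. Berthet, J.-C. Fort and T. Klein (2020).
A central limit theorem for Wasserstein type distances between two distinct
univariate distributions. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56,
954--982.

\bibitem{BL} S. Bobkov and M. Ledoux (2019).
One-dimensional empirical measures, order statistics, and Kantorovich
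transport distances. \emph{Mem. Amer. Math. Soc.} 261, no. 1259.

\bibitem{CSS} S. Cambanis, G. Simons and W. Stout (1976).
Inequalities for $Ek(X,Y)$ when the marginals are fixed.
\emph{Z. Wahrsch. Verw. Gebiete} 36, 285--294.

\bibitem{HKSM} S. Hundrieser, M. Klatt, T. Staudt and A. Munk (2022).
A unifying approach to distributional limits for empirical optimal transport.
arXiv:2202.12790.

\end{thebibliography}

\end{document}
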